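# The Positive Barzilai–Borwein-Like Stepsize in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Unlike the two Barzilai–Borwein stepsizes, the positive stepsize $\|s_{k-1}\|/\|y_{k-1}\|$ makes sense in every norm. We ask for which norms on $\mathbb R^n$ the resulting gradient method converges on all strictly convex quadratics, from all starting points and positive first stepsizes. For $n\ge3$ we prove that this happens if and only if every orthogonal projection has induced norm at most 2, and the convergence is then R-linear. For $n=2$ the condition is sufficient but not necessary. In particular, the $\ell_1$ and $\ell_\infty$ norms guarantee convergence exactly when $n\le9$. For $\ell_\infty$ and $n\ge10$, divergence occurs on an open set of problems and starting data. For the Euclidean stepsize on diagonalizable linear systems with positive eigenvalues, we obtain convergence whenever some real eigenvector matrix has condition number at most $2+\sqrt3$. This constant is best possible for each $n\ge3$.

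**Keywords** Barzilai and Borwein gradient method • Positive stepsize • Quadratic function • Orthogonal projection • R-linear convergence • Divergence

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD) with spectral condition number $\kappa$, and let $b\in\mathbb R^n$. We study the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx \tag{1}$$

and the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b. \tag{2}$$

With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the stepsizes of Barzilai and Borwein (BB) [1] are

$$\alpha_k^{BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}. \tag{3}$$

Dai, Al-Baali and Yang [3] investigated their geometric mean, which is

$$\alpha_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|}=\frac{\|g_{k-1}\|}{\|Ag_{k-1}\|},\qquad k\ge1, \tag{4}$$

with the Euclidean norm. They analyzed its R-superlinear convergence for $n=2$. They also noted that Property (A) of Dai [2] gives R-linear convergence for every $n$.

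The theory of the stepsizes (3) on quadratics is well developed. Raydan [11] proved convergence, Dai and Liao [4] proved an R-linear rate, and Li and Sun [10] obtained the factor $1-1/\kappa$. Friedlander et al. [5] allowed longer retards and inner products weighted by powers of $A$. Recently, Yang and Yuan [13] found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$, also for inner products weighted by a fixed positive function of $A$. Li, Jiang and Hong [9] showed that for $n\ge4$ the BB1 method fails to be superlinear on an open set of data. In all these works the eigenspaces of $A$ are orthogonal in the inner product that defines the stepsize.

Formula (4), however, needs no inner product. It is the reciprocal of a secant estimate of the Lipschitz constant of the gradient, and such an estimate can be taken in the maximum norm, the $\ell_1$ norm or a weighted norm. This leads to a question that we have not found in the literature: *in which norms may the stepsize (4) be measured?*

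From now on, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, or the matrix norm it induces, and $\|\cdot\|_2$ is the Euclidean norm. Orthogonality is always Euclidean. By *method (4)* we mean iteration (2) with an arbitrary $\alpha_0>0$ and the stepsizes (4). If a gradient vanishes, the method stops and all later gradients are set to zero. We call the norm *admissible* if $g_k\to0$ for every SPD matrix $A$ and all $b$, $x_0$ and $\alpha_0>0$. Define

$$\Pi=\max\{\|P\|:\ P=P^T=P^2\}. \tag{5}$$

Our main result is that, for $n\ge3$, a norm is admissible if and only if $\Pi\le2$. No smoothness of the norm is assumed.

Sufficiency follows by adapting the induction over eigenvalues in [11, 4, 10]. Necessity is the main difficulty. When $\Pi>2$ it is easy to produce one step that is too long, but BB-like methods routinely recover from long steps. We construct an orbit on which the long step returns every eighteen iterations and is never compensated.

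Section 2 proves the criterion and shows that dimension two is exceptional. Section 3 treats $\ell_p$ norms, weighted norms and nonsymmetric linear systems. Section 4 contains some closing remarks.

## 2 Analysis of Method (4) in a General Norm

### 2.1 Some Basic Estimates

**Lemma 2.1** *Let $\|\cdot\|_*$ be the dual norm. Then*

$$\Pi=\max_{p\ne0}\frac{\|p\|\,\|p\|_*}{p^Tp}. \tag{6}$$

*If $S$ is symmetric with eigenvalues in $[\beta_1,\beta_2]$, where $\beta_1\ge0$, then*

$$\|S\|\le\beta_1+(\beta_2-\beta_1)\Pi. \tag{7}$$

*Proof.* The quotient in (6) is the norm of the projection $pp^T/p^Tp$. If $P$ is any orthogonal projection and $p=Py\ne0$, then $Py=pp^Ty/p^Tp$. Hence projections of rank one suffice in (5), which proves (6).

For (7), write $S=\beta_1I+\int_{\beta_1}^{\beta_2}P_t\,dt$, where $P_t$ is the spectral projection for the eigenvalues larger than $t$. □

Let $\lambda_1<\dots<\lambda_J$ be the distinct eigenvalues of $A$. Let $g^{(j)}$ be the component of $g$ in the $j$th eigenspace, and let $V_j$ be the sum of the eigenspaces of $\lambda_j,\dots,\lambda_J$. Then $g_{k+1}^{(j)}=(1-\alpha_k\lambda_j)g_k^{(j)}$.

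**Lemma 2.2** *Let $0<q<1$ and suppose that*

$$\left|1-\lambda_j\frac{\|g\|}{\|Ag\|}\right|<q \tag{8}$$

*for all nonzero $g\in V_j$. If $\|g_k^{(i)}\|=O(q^k)$ for all $i<j$, then $\|g_k^{(j)}\|=O(q^k)$.*

*Proof.* Put $h(g)=\sum_{i<j}g^{(i)}$. By homogeneity and compactness, there is $\delta>0$ such that (8) holds for every nonzero $g$ with $\|h(g)\|\le\delta\|g^{(j)}\|$. If $g_{k-1}$ is such a vector, then $\|g_{k+1}^{(j)}\|\le q\|g_k^{(j)}\|$.

Otherwise $\|g_{k-1}^{(j)}\|\le\|h(g_{k-1})\|/\delta$. Since the stepsizes are bounded, this gives $\|g_{k+1}^{(j)}\|\le Cq^{k+1}$ with $C$ independent of $k$. In both cases

$$q^{-k-1}\|g_{k+1}^{(j)}\|\le\max\{q^{-k}\|g_k^{(j)}\|,\,C\},$$

and the assertion follows. □

### 2.2 R-Linear Convergence for $\Pi\le2$

**Theorem 2.3** *If $\Pi\le2$, then every sequence generated by method (4) for problem (1) satisfies $\|g_k\|=O(q^k)$ with $q=1-1/(2\kappa)$.*

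*Proof.* Fix $j$. Let $S$ equal $\lambda_jA^{-1}$ on $V_j$ and the identity on $V_j^\perp$. Its eigenvalues lie in $[1/\kappa,1]$, and $\lambda_jg=SAg$ for $g\in V_j$. By (7), $\|S\|\le2-1/\kappa$ and $\|A\|\le2\lambda_J-\lambda_1$. Therefore

$$\frac1{2\kappa-1}\le\lambda_j\frac{\|g\|}{\|Ag\|}\le2-\frac1\kappa\qquad\text{for }0\ne g\in V_j.$$

Thus (8) holds for every $j$, and we apply Lemma 2.2 for $j=1,\dots,J$ in turn. □

### 2.3 Divergence for $\Pi>2$ and $n\ge3$

We use two facts on finite convex functions [12, Theorem 25.5 and Corollary 24.5.1]. Such a function is differentiable on a dense set, and at a point of differentiability the subgradients at nearby points tend to the derivative. Hence, if the norm has derivative $\ell$ at $w$, then

$$\|w+p\|-\|w+p'\|=\ell(p-p')+o(\|p-p'\|)\qquad\text{as }p,p'\to0. \tag{9}$$

We also use the Poincaré–Miranda theorem [7]: a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces normal to the $i$th axis and negative on the other.

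**Lemma 2.4** *Assume that $n\ge3$ and $\Pi>2$. There are mutually orthogonal vectors $u,v,w$ with $\|u\|=\|v\|=\|w\|=1$ and a number $z>0$ such that the norm has a derivative $\ell$ at $w$ and*

$$\nu:=\frac{\|w+zu\|}{z}<\frac12,\qquad d:=-\ell(u)\in(0,1],\qquad e:=\ell(v)>0.$$

*Proof.* Choose an orthogonal projection $P$ and a vector $y$ with $\|Py\|>2\|y\|$. The vectors $u'=Py$ and $w'=y-Py$ are nonzero and orthogonal, and

$$2\|w'+u'\|<\|u'\|.$$

This inequality survives small perturbations. We may therefore move $w'$ to a point of differentiability and project $u'$ onto the new $w'^\perp$. Let $\ell$ be the derivative at $w'$. Since

$$\|w'\|\ge\|u'\|-\|w'+u'\|>\|w'+u'\|,$$

convexity gives $\ell(u')<0$.

The restriction of $\ell$ to $w'^\perp$ is thus represented by a nonzero vector. As $\dim w'^\perp\ge2$, we may perturb $u'$ within $w'^\perp$ so that it is not parallel to this vector. Then $\ell(v)>0$ for some $v\perp u',w'$ with $\|v\|=1$. Finally take $u=u'/\|u'\|$, $w=w'/\|w'\|$ and $z=\|u'\|/\|w'\|$. The bound $d\le1$ holds because $\ell$ has dual norm one. □

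Fix these vectors. For $m>0$ and small $\varepsilon>0$, put $\mu=1-m\varepsilon$ and define an SPD matrix by

$$Au=\varepsilon^3u,\qquad Av=\mu v,\qquad A=I\ \text{ on }\{u,v\}^\perp. \tag{10}$$

Write $\theta_k=1/\alpha_k$, and suppose that $g_k$ is a nonzero multiple of $w+\xi_ku+\eta_kv$. As long as $\theta_k\ne1$, method (4) reads

$$\xi_{k+1}=\xi_k\frac{\theta_k-\varepsilon^3}{\theta_k-1},\qquad \eta_{k+1}=\eta_k\frac{\theta_k-\mu}{\theta_k-1},\qquad \theta_{k+1}=T(\xi_k,\eta_k), \tag{11}$$

where

$$T(\xi,\eta)=\frac{\|w+\varepsilon^3\xi u+\mu\eta v\|}{\|w+\xi u+\eta v\|}.$$

We write $X\simeq Y$ if $X/Y\to1$ as $\varepsilon\to0$. From (9) and the triangle inequality, respectively,

$$T(\xi,\eta)-1=d\xi-me\varepsilon\eta+o(|\xi|+\varepsilon|\eta|)\qquad\text{if }\xi,\eta\to0, \tag{12}$$

$$T(\xi,\eta)\simeq1/|\xi|\qquad\text{if }|\xi|\to\infty,\ \ \varepsilon^3\xi\to0,\ \ \eta\to0. \tag{13}$$

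**Lemma 2.5** *For every sufficiently small $\varepsilon$, there is $m>0$ such that the matrix (10) is SPD and (11) has a solution of period 18. As $\varepsilon\to0$, these solutions satisfy $\varepsilon^3/\theta_1\to1/\nu$, and $\varepsilon^3/\theta_k\to0$ for all other $k\in\{0,\dots,17\}$.*

*Proof.* We first build a six-parameter family of sequences that obey (11) except at three places. We then choose the parameters so that the three defects vanish and the sequence closes up.

*Step 1: the family.* Let $r,t,m,\tau,\beta,c$ be positive parameters with $m<d^2\tau$. In particular, $m<\tau$. Put

$$\sigma=z(1-\nu),\qquad R=rzt,\qquad \rho=\frac1{\|w-ru\|-1},$$

$$K=m^3R^2zt\Big(1-\frac m\tau\Big)\Big(1+\frac{mR\tau}d\Big).$$

These numbers are positive; for $\rho$ this follows from $\|w-ru\|\ge1+dr$. Start from

$$\xi_0=z\varepsilon^{-3},\qquad \eta_0=-\frac{\varepsilon}{dRme},\qquad \theta_0=t\varepsilon.$$

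Apply (11) eighteen times, but prescribe the three values

$$\eta_4=\beta\varepsilon^4/K,\qquad \theta_9=1-\tau\varepsilon,\qquad \theta_{16}=1+c\varepsilon^3 \tag{14}$$

instead of computing them.

The table gives the leading terms of $\xi_k$ and $\theta_k$, and the exact order of $|\eta_k|$. An entry $1+X$ means that $\theta_k-1\simeq X$. Each row follows from the preceding one by (11) or (14), and the last column says how $\theta_k$ is obtained.

| $k$ | $\xi_k$ | order of $\eta_k$ | $\theta_k$ | source |
|---|---|---|---|---|
| 0 | $z\varepsilon^{-3}$ | $\varepsilon$ | $t\varepsilon$ | start |
| 1 | $-zt\varepsilon^{-2}$ | $\varepsilon$ | $\nu\varepsilon^3$ | definition of $T$ |
| 2 | $-\sigma t\varepsilon$ | $\varepsilon$ | $\varepsilon^2/(zt)$ | (13) |
| 3 | $(1-\nu)\varepsilon^3$ | $\varepsilon$ | $1-d\sigma t\varepsilon$ | (12) |
| 4 | $-\varepsilon^2/(dzt)$ | $\varepsilon^4$ | $1+\varepsilon^2/(dR)$ | (12) |
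| 5 | $-r$ | $\varepsilon^3$ | $1-\varepsilon^2/(zt)$ | (12) |
| 6 | $R\varepsilon^{-2}$ | $\varepsilon^2$ | $\rho/(1+\rho)$ | definition of $T$ |
| 7 | $-\rho R\varepsilon^{-2}$ | $\varepsilon^2$ | $\varepsilon^2/R$ | (13) |
| 8 | $\rho$ | $\varepsilon^2$ | $\varepsilon^2/(\rho R)$ | (13) |
| 9 | $-\varepsilon^2/R$ | $\varepsilon^2$ | $1-\tau\varepsilon$ | (14) |
| 10 | $\varepsilon/(R\tau)$ | $\varepsilon^2$ | $1-d\varepsilon^2/R$ | (12) |
| 11 | $-1/(d\tau\varepsilon)$ | $\varepsilon$ | $1+d\varepsilon/(R\tau)$ | (12) |
| 12 | $-R/(d^2\varepsilon^2)$ | $\varepsilon$ | $d\tau\varepsilon$ | (13) |
| 13 | $R\tau/(d\varepsilon)$ | $\varepsilon$ | $d^2\varepsilon^2/R$ | (13) |
| 14 | $-d\tau\varepsilon$ | $\varepsilon$ | $d\varepsilon/(R\tau)$ | (13) |
| 15 | $d^2\varepsilon^2/R$ | $\varepsilon$ | $1-d^2\tau\varepsilon$ | (12) |
| 16 | $-\varepsilon/(R\tau)$ | $\varepsilon$ | $1+c\varepsilon^3$ | (14) |
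| 17 | $-1/(cR\tau\varepsilon^2)$ | $\varepsilon^{-1}$ | $1-d\varepsilon/(R\tau)$ | (12) |

In row 4, the term $-me\varepsilon\eta_3$ dominates in (12), and $\eta_3\simeq\eta_0$. In every other row that uses (12), the term $d\xi$ dominates.

To check the third column, note that the multiplier of $\eta_k$ in (11) is $1+m\varepsilon/(\theta_k-1)$. It tends to 1 for $k=0,1,2,6,7,8,12,13,14$. For $k=4,5,9,10,11$, its leading terms are

$$\frac{mdR}\varepsilon,\qquad-\frac{mzt}\varepsilon,\qquad1-\frac m\tau,\qquad-\frac{mR}{d\varepsilon},\qquad1+\frac{mR\tau}d,$$

whose product is $K\varepsilon^{-3}$. Hence $\eta_{15}\simeq\beta\varepsilon$. Two further steps give

$$\eta_{17}\simeq\frac{m\beta}{c\varepsilon}\Big(1-\frac m{d^2\tau}\Big).$$

Since $|\eta_{17}|\to\infty$, $\eta_{17}/\xi_{17}\to0$ and $\varepsilon^3\xi_{17}\to0$, the last step yields

$$\xi_{18}\simeq\frac1{cd\varepsilon^3},\qquad \theta_{18}\simeq\Big|\frac{\eta_{17}}{\xi_{17}}\Big|\simeq mR\beta\Big(\tau-\frac m{d^2}\Big)\varepsilon.$$

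All leading coefficients are continuous and nonzero on the parameter domain, so these estimates are uniform on its compact subsets. On any such subset, for small $\varepsilon$, we have $\mu>0$ and no $\theta_k$ equals 1. The whole sequence then depends continuously on the parameters.

*Step 2: the closing conditions.* Define the following six residuals. By Step 1, they converge uniformly on compact sets to the stated limits:

$$\begin{aligned}
F_1&=\theta_9-T(\xi_8,\eta_8)&&\to\ \Phi_1=1-1/\|w+\rho u\|,\\
F_2&=\varepsilon^{-1}\big[\theta_3-\mu-(\theta_3-1)\eta_4/\eta_3\big]&&\to\ \Phi_2=m-d\sigma t,\\
F_3&=\varepsilon^{-1}\big[\theta_{17}-\mu-(\theta_{17}-1)\eta_0/\eta_{17}\big]&&\to\ \Phi_3=m-d/(R\tau),\\
F_4&=\varepsilon^{-2}\big[T(\xi_{15},\eta_{15})-\theta_{16}\big]&&\to\ \Phi_4=d^3/R-me\beta,\\
F_5&=\varepsilon^3(\xi_{18}-\xi_0)&&\to\ \Phi_5=1/(cd)-z,\\
F_6&=\varepsilon^{-1}(\theta_{18}-\theta_0)&&\to\ \Phi_6=mR\beta(\tau-m/d^2)-t.
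\end{aligned}$$

The equations $F_1=F_2=F_4=0$ say that the values (14) agree with (11). The equations $F_3=F_5=F_6=0$ say that $(\xi_{18},\eta_{18},\theta_{18})=(\xi_0,\eta_0,\theta_0)$. It remains to find a zero of $F=(F_1,\dots,F_6)$.

*Step 3: the limit equations.* The convex function $\zeta\mapsto\|w+\zeta u\|$ has value 1 and slope $-d<0$ at zero, and it tends to infinity. Hence it is below 1 on an interval $(0,\zeta^*)$ and above 1 on $(\zeta^*,\infty)$. Moreover, $\rho$ decreases strictly and continuously from $\infty$ to 0 as $r$ runs through $(0,\infty)$. Thus $\Phi_1$, which depends only on $r$, is positive to the left and negative to the right of some $r^*>0$.

The functions $\Phi_2,\dots,\Phi_6$ are smooth. At $r=r^*$, the equations $\Phi_2=\dots=\Phi_5=0$ give

$$m=d\sigma t,\qquad \tau=\frac1{r^*z\sigma t^2},\qquad \beta=\frac{d^3}{meR},\qquad c=\frac1{dz}.$$

Their Jacobian with respect to $(m,\tau,\beta,c)$ is triangular and nonsingular. After substitution, $\Phi_6$ becomes

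$$\frac{d^3}e\Big(\frac1{r^*z\sigma t^2}-\frac{\sigma t}d\Big)-t.$$

This function of $t>0$ has negative derivative and runs from $+\infty$ to $-\infty$, so it has a simple zero. At that zero, $\Phi_6=0$ forces $m<d^2\tau$. We have found a zero of $\Phi$ in the parameter domain at which $\partial(\Phi_2,\dots,\Phi_6)/\partial(t,m,\tau,\beta,c)$ is nonsingular.

*Step 4: an exact orbit.* By the inverse function theorem, $(r,\Phi_2,\dots,\Phi_6)$ are local coordinates near this zero. Take a small closed box centered at the zero in these coordinates. On it, $\Phi$ satisfies the strict sign conditions of the Poincaré–Miranda theorem. By uniform convergence, so does $F$ for all small $\varepsilon$. Hence $F$ has a zero in the box. The assertions about $\varepsilon^3/\theta_k$ follow from the table. □

**Theorem 2.6** *Let $n\ge3$. A norm on $\mathbb R^n$ is admissible if and only if $\Pi\le2$. If $\Pi>2$, there are an SPD matrix $A$, starting data with $g_0\ne0$ and $\alpha_0>0$, and a number $\Gamma<-1$ such that method (4) gives*

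$$g_{k+18}=\Gamma g_k\qquad\text{for all }k\ge0.$$

*Proof.* Sufficiency is Theorem 2.3. If $\Pi>2$, take the matrix (10) and the periodic solution of Lemma 2.5. Choose $x_0$ so that $g_0=w+\xi_0u+\eta_0v$, and let $\alpha_0=1/\theta_0$. The stepsizes then have period 18, and $g_{18}=\Gamma g_0$ for a scalar $\Gamma$. Hence $g_{k+18}=\Gamma g_k$ for all $k$. Comparing the components along $u$ gives

$$\Gamma=\prod_{k=0}^{17}\Big(1-\frac{\varepsilon^3}{\theta_k}\Big)\longrightarrow1-\frac1\nu<-1\qquad\text{as }\varepsilon\to0.$$

Any sufficiently small $\varepsilon$ therefore works. □

### 2.4 Discussion of the Two-Dimensional Case

The construction uses the third eigenvector $v$ to steer the gradient back to its initial direction. The next result shows that the assumption $n\ge3$ cannot be dropped. By (17) below, inner product norms on $\mathbb R^2$ realize every value $\Pi\ge1$.

**Proposition 2.7** *There is $\delta>0$ such that every inner product norm on $\mathbb R^2$ with $\Pi\le2+\delta$ is admissible.*

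*Proof.* If some $g_k$ is an eigenvector, the method terminates. Exclude this case and scale $A$ to have eigenvalues $\lambda<1$ and 1. Choose corresponding eigenvectors $u,w$ so that

$$\|w+\xi u\|^2=1-2d\xi+\xi^2,\qquad0\le d<1.$$

The orthogonal projection onto $u$ has norm $(1-d^2)^{-1/2}$, so $1-d^2\ge\Pi^{-2}$. Recurrence (11) holds with $\eta_k=0$ and with $\lambda$ in place of $\varepsilon^3$. Step $k$ multiplies the $u$-component of the gradient by $1-\omega_k$, where $\omega_k=\lambda/\theta_k$. By (7),

$$\lambda/\Pi\le\omega_k\le\lambda+(1-\lambda)\Pi\qquad(k\ge1). \tag{15}$$

We claim that there is an absolute constant $\gamma\in(0,1)$ with the following property. *If $\Pi\le2+\gamma$, $k\ge3$ and $\omega_k>2-\gamma$, then $|1-\omega_j|\le1-\gamma$ for some $j\in[k-1,k+6]$.*

Suppose not. Take counterexamples with $\gamma\to0$, and shift the indices so that $k=1$. Then $\omega_1\to2$, and (15) gives $\Pi\to2$ and $\lambda\to0$. Along a subsequence, each of $\omega_0,\dots,\omega_7$ tends to 0 or 2. With $z_j=\lambda\xi_j$,

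$$\omega_{j+1}=\frac{\|\lambda w+z_ju\|}{\|w+z_ju\|}=\big[(1/z_j-d)^2+1-d^2\big]^{-1/2}+O(\lambda).$$

It follows that $d\to\sqrt3/2$. It also follows that $z_j$ tends to 0 or $2/\sqrt3$ according as $\omega_{j+1}$ tends to 0 or 2. In particular, $z_0\to2/\sqrt3$.

Since $\theta_j\le\Pi$, the number $|z_{j+1}/z_j-1|=(1-\lambda)/|\theta_j-1|$ stays away from zero. Hence $z_{-1},z_1\to0$, so that $\lambda/\theta_0\to0$ and $\lambda/\theta_2\to0$. Also, $z_1/z_0\to0$ gives $\theta_0\to0$. Using $\theta_1\simeq\lambda/2$, and $\theta_{j+1}-1\simeq d\xi_j$ whenever $\xi_j\to0$, we find successively

$$\xi_1\simeq-\frac{z_0\theta_0}\lambda\to-\infty,\qquad \theta_2\simeq\frac1{|\xi_1|},\qquad \xi_2\simeq\frac{z_1}2\to0,$$

$$\xi_3\simeq-\theta_2\xi_2\simeq\frac\lambda2,\qquad \xi_4\simeq-\frac{\theta_2}d\to0,\qquad \xi_6\simeq\frac{\xi_4}{(d\xi_3)(d\xi_4)}.$$

Thus $z_6\to8/3$, which is neither 0 nor $2/\sqrt3$. This proves the claim.

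Choose $0<\delta\le\gamma$ with $q_1:=(1+\delta)(1-\gamma)^{1/16}<1$, and let $\Pi\le2+\delta$. Call step $k\ge1$ long if $\omega_k>2-\gamma$. For a long step, $|1-\omega_k|\le1+\delta$. For any other step $k\ge1$,

$$|1-\omega_k|\le q_0:=\max\{1-\gamma,\,1-\lambda/\Pi\}<1.$$

If $L$ of the first $N$ steps are long, the claim provides at least $L/8-O(1)$ other steps with factor at most $1-\gamma$. The product over the steps that are not long is therefore both $O(q_0^{N-L})$ and $O((1-\gamma)^{L/8})$. Taking the geometric mean of these bounds, we see that the $u$-component of $g_N$ is $O(q_0^{(N-L)/2}q_1^L)$. It thus decays R-linearly. Lemma 2.2 gives the same for the $w$-component, since the left side of (8) vanishes for $j=2$. □

## 3 Particular Norms and Nonsymmetric Linear Systems

### 3.1 The $\ell_p$ Norms

**Corollary 3.1** *The $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$ are admissible if and only if $n\le9$. For $1\le p\le\infty$, put $\Delta=n^{|1/2-1/p|}$. The $\ell_p$ norm is admissible if $\Delta\le3$ and is not admissible if $\Delta\ge4$. In particular, only $p=2$ is admissible in every dimension.*

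*Proof.* By (6), a norm and its dual have the same $\Pi$. We may thus take $p\ge2$, with conjugate exponent $p'$. For an orthogonal projection $P$, the matrix $2P-I$ is orthogonal, so $\|2P-I\|_p\le\Delta$. Hence $\Pi\le(1+\Delta)/2$.

The vector $y=(1,0,\dots,0)^T+n^{-1/2}(1,\dots,1)^T$ satisfies $\|y\|_p\ge1+n^{-1/2}=y^Ty/2$. By (6),

$$\Pi\ge\|y\|_{p'}/2>\Delta/2.$$

For $p=\infty$ we have $\|y\|_1=1+\sqrt n$, and so $\Pi=(1+\sqrt n)/2$. Now apply Theorems 2.3 and 2.6. □

### 3.2 An Explicit Example in the Maximum Norm

For the maximum norm, divergence is not confined to exceptional data. As in [9], we obtain an open set by making a low-dimensional cycle attract the remaining components.

**Proposition 3.2** *For the $\ell_\infty$ norm and each $n\ge10$, there is a nonempty open set of data $(A,b,x_0,\alpha_0)$, with $A$ ranging over the SPD matrices, on which $\|g_k\|$ grows geometrically under method (4).*

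*Proof.* Take the orthogonal vectors

$$w=(1,-\tfrac12,\dots,-\tfrac12,0,\dots,0)^T,\qquad u=-(1,\tfrac29,\dots,\tfrac29,0,\dots,0)^T,$$

in which each fraction occurs nine times. Let $N=1000$ and $\lambda=1.95/N^2$. Define $Aw=w$, $Au=\lambda u$, and $A=(\lambda/4)I$ on $\{u,w\}^\perp$.

The first coordinate of $w+\xi u$ is strictly the largest in modulus when $\xi<9/22$ or $\xi>27/14$. Let $g_k$ be a multiple of $w+\xi_ku$. If $\xi_k$ and $\lambda\xi_k$ lie in the same one of these two intervals, then

$$\theta_{k+1}=\frac{1-\lambda\xi_k}{1-\xi_k},\qquad \xi_{k+2}=\xi_{k+1}\frac{\theta_{k+1}-\lambda}{\theta_{k+1}-1}=\frac{\xi_{k+1}}{\xi_k}. \tag{16}$$

Every solution of the last recurrence repeats after six steps. Starting from $\xi_0=N^2$ and $\theta_0=(1+\lambda N)/(1+N)$, we get the cycle

$$(\xi_0,\dots,\xi_5)=(N^2,\,-N,\,-N^{-1},\,N^{-2},\,-N^{-1},\,-N).$$

The interval condition holds throughout because $1.95>27/14$. Six steps multiply the gradient by

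$$\prod_{k=0}^5\Big(1-\frac\lambda{\theta_{k+1}}\Big)=\prod_{k=0}^5\frac{1-\lambda}{1-\lambda\xi_k}=-1.048\ldots.$$

Every $\theta_k$ exceeds $\lambda/4$, so each step is a Euclidean contraction on $\{u,w\}^\perp$.

Now perturb $A$ slightly, and rescale so that its largest eigenvalue is 1. The two largest eigenvalues remain simple. We keep the names $\lambda,u,w$, normalizing the first coordinates of $u$ and $w$ to $-1$ and 1. Write the gradient as a multiple of $w+\xi u+h$ with $h\perp u,w$, and consider the six-step map of $(\xi,\theta,h)$.

On a small neighborhood of $(\xi_0,\theta_0,0)$, uniformly for nearby $A$, this map has three properties:

- It is Lipschitz, since every norm involved is attained at the first coordinate.
- It fixes each point with $h=0$, by (16).
- It multiplies the $w$-component of the gradient by a factor of modulus at least 1.04, and hence divides $\|h\|_2$ by at least 1.04.

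By the first two properties, the map moves $(\xi,\theta)$ by at most $C\|h\|_2$. By the third, these displacements are bounded by a geometric series. An orbit that starts close enough to $(\xi_0,\theta_0,0)$ therefore stays in the neighborhood, and its gradient grows geometrically. □

### 3.3 Weighted Norms and Nonsymmetric Systems

Let $\|x\|=(x^TWx)^{1/2}$, where $W$ is SPD with condition number $\kappa_W$. The Kantorovich inequality [6] states that the maximum of $(p^TWp)(p^TW^{-1}p)/(p^Tp)^2$ equals $(\kappa_W+1)^2/(4\kappa_W)$. By (6),

$$\Pi=\tfrac12\big(\kappa_W^{1/2}+\kappa_W^{-1/2}\big). \tag{17}$$

For $n\ge3$, this norm is therefore admissible if and only if $\kappa_W\le(2+\sqrt3)^2$.

The stepsizes (3) have no such tolerance. If $W$ is not a multiple of $I$, take a vector $s$ that is not an eigenvector of $W$, and choose $y$ with $s^TWy=0<s^Ty$. Some SPD matrix maps $s$ to $y$. In the $W$ inner product, BB1 is then undefined and BB2 is zero.

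Formula (17) also gives a result on the original Euclidean stepsize. For a linear system $Gx=b$, use the residual $g_k=Gx_k-b$ in (2), as in spectral residual methods [8], but without a line search.

**Corollary 3.3** *Let $G=X\Lambda X^{-1}$, where $X$ is real and $\Lambda$ is diagonal with positive entries. Let $\alpha_k=\|s_{k-1}\|_2/\|y_{k-1}\|_2$ for $k\ge1$. If*

$$\|X\|_2\|X^{-1}\|_2\le2+\sqrt3,$$

*then $g_k\to0$ R-linearly for all $x_0$ and $\alpha_0>0$. For every $n\ge3$ and $\chi>2+\sqrt3$, there is such a matrix $G$ with $\|X\|_2\|X^{-1}\|_2=\chi$ for which the iteration diverges from some $x_0$ and $\alpha_0>0$.*

*Proof.* Write $X=HQ$ with $H$ SPD and $Q$ orthogonal. Then $G=HAH^{-1}$, where $A=Q\Lambda Q^T$ is SPD. The vectors $H^{-1}g_k$ are the gradients generated by method (4) for $A$ in the norm $\|Hx\|_2$. For this norm, $\kappa_W^{1/2}=\|X\|_2\|X^{-1}\|_2$. The first assertion follows from (17) and Theorem 2.3.

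For the second, choose an SPD matrix $H$ with condition number $\chi$. Take $A$ from Theorem 2.6 for the norm $\|Hx\|_2$, and set $G=HAH^{-1}$. □

## 4 Concluding Remarks

For $n\ge3$, the single number $\Pi$ decides whether the positive BB-like stepsize converges on all strictly convex quadratics from all starting data. The same number supplies a remedy when $\Pi>2$. If (4) is multiplied by $2/\Pi$, then (7) keeps $(2/\Pi)\lambda_j\|g\|/\|Ag\|$ in a compact subinterval of $(0,2)$ for $0\ne g\in V_j$. The proof of Lemma 2.2 then gives R-linear convergence in that norm.

Our divergent examples use ill-conditioned Hessians and a suitably chosen first stepsize. We have not determined whether the threshold changes when $\alpha_0$ is prescribed, for instance by exact line search. Divergence on an open set has been proved only for the maximum norm, and we do not know whether it occurs for every inadmissible norm. A complete description of the admissible norms in dimension two also remains open.
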